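# On the Minimum Size of Looped Transformers: Exact Embedding Dimensions and a Separation via Timestep Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Known universal Looped Transformers reserve extra embedding coordinates for counters and intermediate results. We determine how many are necessary. If the output is read after a prescribed number of loops, none are. For $N$ tokens of dimension $d$, a block with embedding dimension $d$, one head of size one, and $d+O(1)$ hidden neurons is universal, and each of these sizes is minimal, the last up to the additive constant. With $r$ loops it approximates Lipschitz targets at rate $r^{-1/(Nd)}$, up to a logarithm when $d=1$. If the output must stay accurate under all further loops, the minimum embedding dimension becomes exactly $d+1$ for every $N\ge2$. For $d\ge2$, sinusoidal timestep encoding brings it back to $d$.

## 1. Introduction

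A Looped Transformer applies one block repeatedly to its own output (Dehghani et al., 2019; Giannou et al., 2023). Xu & Sato (2025) proved that a block of fixed size can approximate every continuous permutation-equivariant function. Their construction lifts each $d$-dimensional token to $17d+9$ coordinates, which hold a loop counter, token and sequence IDs, and an encoded table of the target. Untied Transformers need no such lift (Yun et al., 2020).

It is natural to regard the lift as a cost of weight tying. An untied network can keep its stage of computation and its table in successive layers, whereas a looped one must carry both in the state. This paper asks how much room that takes. The answer depends on whether the model must only reach the target or must also remain there. The second requirement arises when a model is run to equilibrium (Bai et al., 2019) or far beyond its training depth (Bansal et al., 2022).

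The paper makes three contributions.

- We show that the minimum embedding dimension for universality is $d$. The construction also has nearly minimal width and improves the rate of Xu & Sato.
- We show that remaining at the target costs exactly one more coordinate when $N\ge2$, and we also settle the case $N=1$.
- For $d\ge2$, we prove that sinusoidal timestep encoding removes this cost. This separates the modulated model from every plain model of fixed size with the same embedding dimension.

## 2. Background

**Notations:** Let $\Omega=[0,1]^{d\times N}$. An input $X$ has columns $x_1,\dots,x_n,\dots,x_N$ with mean $\bar x$. We write $|\cdot|$ for the entrywise maximum norm and $\sigma$ for ReLU. For $1\le p<\infty$, let $\|g\|_{L^p}=(\int_\Omega|g|^p)^{1/p}$. The class $\mathcal F_{\rm PE}$ consists of the continuous permutation-equivariant maps $\Omega\to\mathbb R^{d\times N}$, and
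$$\omega_f(\delta)=\sup\{|f(X)-f(X')|:|X-X'|\le\delta\}.$$

### 2.1 Transformer Architecture

A block with embedding dimension $m$, $h$ heads of size $s$, and width $q$ is $\mathrm{TF}=(\mathrm{id}+\mathrm{FF})\circ(\mathrm{id}+\mathrm{Attn})$, where
$$\mathrm{Attn}(X)=\sum_{i=1}^hW_O^iW_V^iX\,\mathrm{softmax}\big[(W_K^iX)^\top W_Q^iX\big],\qquad \mathrm{FF}(\xi)=W_2\sigma(W_1\xi+b_1)+b_2 .$$
Here $W_V^i,W_K^i,W_Q^i\in\mathbb R^{s\times m}$ and $W_1\in\mathbb R^{q\times m}$. Softmax and FF act on columns. As in the analysis of Xu & Sato, there is no normalization or input injection. Weights are arbitrary real numbers.

### 2.2 Looped Transformer

Given token-wise affine maps $\mathcal L_1:\mathbb R^d\to\mathbb R^m$ and $\mathcal L_2:\mathbb R^m\to\mathbb R^d$, the output after $t$ loops is
$$g_t=\mathcal L_2\circ\mathrm{TF}^{\circ t}\circ\mathcal L_1 .$$
We denote the class of these networks by $\mathcal H(m,h,s,q)$.

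### 2.3 Theoretical Analysis on Model Size

Table 1 compares the closest constructions.

**Table 1.** Sizes of universal blocks. The constant $C_0$ is absolute.

| Work | Tied | Embedding | Heads | Width | Grid spacing with $r$ loops |
|---|---|---|---|---|---|
| Yun et al. (2020) | no | $d$ | 2 | 4 | – |
| Zhang et al. (2023), no attention | yes | $5d+5$ | – | $69d+48$, five layers | $r^{-1/d}$ |
| Xu & Sato (2025) | yes | $17d+9$ | 2 | $49d+25$ | $r^{-1/((N+1)d+1)}$ |
| Theorem 3.2 | yes | $d$ | 1 | $d+C_0$ | $r^{-1/(Nd)}$, with a log if $d=1$ |
| Theorem 4.2 (stable) | yes | $d+1$ | 1 | $d+C_0$ | $r^{-1/(Nd)}$ |

**Minimum Width of Untied Networks.** Park et al. (2021) obtained exact minimum widths by packing the input into one number, looking up a value, and unpacking it. On compact domains, the $L^p$ threshold is the maximum of the input dimension, the output dimension and 2 (Cai, 2023; Kim et al., 2024). We follow the packing scheme, but these results depend on changing the weights from layer to layer.

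**Weight-Tied Networks.** Liang & Chen (2026) show that $r^{-1/D}$ is the optimal uniform rate for one fixed-size ReLU module and Lipschitz targets in $D$ variables. Tian & Shen (2026) prove Hölder rates for Looped Transformers with position-dependent embeddings and auxiliary tokens. Neither work determines the minimum state dimension. The preprint arXiv:2612.30035 proves an all-time rate, and a failure at small width, for one recurrent ReLU layer chosen once per target. That model has no attention, which is the source of our obstruction for $N\ge2$.

This leaves two questions. *How small can a universal looped block be? Can timestep encoding make it smaller?*

## 3. Minimum Size Analysis

### 3.1 Preliminaries

**Definition 3.1.** A class of networks is *universal* if, for every $f\in\mathcal F_{\rm PE}$ and $\varepsilon>0$, some member satisfies $\|g_r-f\|_{L^p}\le\varepsilon$ for some $r$.

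A network *$\varepsilon$-holds* $f$ if
$$\limsup_{t\to\infty}|g_t(X)-f(X)|\le\varepsilon$$
outside a set of measure at most $\varepsilon$. A class is *stably universal* if, for every $f\in\mathcal F_{\rm PE}$ and $\varepsilon>0$, some member $\varepsilon$-holds $f$.

In both notions the weights may depend on $f$ and $\varepsilon$, while the size is fixed.

### 3.2 Main Result

**Theorem 3.2.** *There are an absolute constant $C_0$ and a constant $C=C(N,d)$ with the following property. Let $K\ge2$ and $r$ be integers with*
$$r\ge CK^{Nd}\quad(d\ge2),\qquad r\ge CK^N\log K\quad(d=1).$$
*For every $f\in\mathcal F_{\rm PE}$ and $1\le p<\infty$, some network in $\mathcal H(d,1,1,d+C_0)$ satisfies*
$$\|g_r-f\|_{L^p}\le3\,\omega_f(1/K).$$

**Proposition 3.3.** *If $\mathcal H(m,h,s,q)$ is universal or stably universal, then $m\ge d$ and $q+hs\ge d$.*

These statements have three consequences.

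- Weight tying costs nothing in embedding dimension.
- It does cost width. With one head of size one, the minimum is $d+O(1)$, whereas the untied blocks of Yun et al. have constant width.
- For $d\ge2$, the Lipschitz rate $r^{-1/(Nd)}$ equals that of looped ReLU networks that see all $Nd$ variables at once. Repeated tokens contribute no additional error term.

### 3.3 Proof Sketch

The full proofs are in Appendix A. Each token runs a program with a bounded number of lines. The coarse position of the token records the current line, and its displacement from that position records the registers. This device comes from simulations of machines by piecewise affine maps (Moore, 1990; Koiran et al., 1994).

**Step 1. Token-wise Quantization.** Counting one coordinate down while incrementing another rounds the first and frees it for reuse. Repeating this packs the token into one integer.

**Step 2. Contextual Mapping.** The head averages one coordinate with a very small weight. A token sends a "beep" by moving briefly to a distant position, and only tokens stored at a very fine scale notice it. The terminology follows Cornejo & Kuhn (2010). We choose the numbers of beeps so that their sum identifies the context.

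**Step 3. Function Value Mapping.** The target is stored through its increments, as in Yarotsky (2018) and Zhang et al. (2023). Its value is then unpacked into the original coordinates.

**Scalar Tokens.** When $m=1$, there is no second coordinate in which to count. We instead encode IDs as delays, in the spirit of temporal coding by spiking neurons (Maass, 1997). Every token eventually enters the same orbit of the doubling map, with a delay proportional to its contextual ID. At loop $r$, different IDs therefore expose different digits of the orbit's starting point.

## 4. From Reaching to Remaining: The Role of Timestep Encoding

### 4.1 Motivation

**A Limitation of Plain Looping.** Theorem 3.2 controls the output at loop $r$ only. This restriction cannot in general be removed.

**Theorem 4.1.** *Let $f(X)_{:,n}=x_n+\bar x$ if $N\ge2$, and let $f(x)=x^2$ if $N=d=1$. For all $h,s,q$, there is $\varepsilon>0$ such that no network in $\mathcal H(d,h,s,q)$ $\varepsilon$-holds $f$.*

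The first target is computed exactly by a single loop, so the difficulty lies entirely in keeping the answer. A block of bounded size that keeps enough different answers must be the identity on an open set. On that set, the feed-forward layer undoes attention. Analyticity of softmax then prevents attention from mixing tokens anywhere.

**One More Coordinate Suffices.** An extra coordinate lets attention read a channel that is cleared at the end.

**Theorem 4.2.** *Let $m=d+1$, or let $m=d\ge2$ and $N=1$. For $f\in\mathcal F_{\rm PE}$, $K\ge2$ and $\eta>0$, some network in $\mathcal H(m,1,1,d+C_0)$ has the following property. Outside a set of inputs of measure $\eta$, its state reaches an exact fixed point within $CK^{Nd}$ loops, and the output there is within $3\omega_f(1/K)$ of $f(X)$.*

**Corollary 4.3.** *The least $m$ for which some $\mathcal H(m,h,s,q)$ is stably universal is $d+1$ if $N\ge2$, and $\max\{d,2\}$ if $N=1$.*

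### 4.2 Timestep-Modulated Looped Transformer

Without normalization, the modulated block of Xu & Sato performs
$$X'=X+\gamma_1(t)\odot\mathrm{Attn}(X),\qquad X''=X'+\gamma_2(t)\odot\mathrm{FF}(X')$$
at loop $t$. The gains come from a generator of fixed size:
$$(\gamma_1(t),\gamma_2(t))=W_5\,\mathrm{SiLU}\big(W_3\,\mathrm{SiLU}(W_4\mathrm{PE}(t)+b_4)+b_3\big)+b_5 .$$
The first two entries of the sinusoidal encoding $\mathrm{PE}(t)\in\mathbb R^m$ are $\sin t$ and $\cos t$.

Arbitrary gains could simply switch the block off after loop $r$. Sinusoidal gains are almost periodic and cannot do so, but they still suffice.

**Theorem 4.4.** *For $d\ge2$ and every $N$, timestep-modulated networks with $m=d$, one head of size one, and width $d+C_0$ are stably universal.*

In the proof, the attention gain stays near one during the computation. Occasional negative pulses later cancel the drift that attention causes. Appendices B and C contain the proofs for this section.

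## 5. Conclusion

For $N\ge2$, a fixed-size Looped Transformer needs $d$ coordinates to reach every target and $d+1$ to remain there. For $d\ge2$, sinusoidal timestep encoding saves the extra coordinate.

The constructions use exact arithmetic and make no claim about training. We have not optimized $C_0$, so the width improves on $49d+25$ only for large enough $d$. We leave open the thresholds for uniform approximation and the necessity of the logarithm when $d=1$.

## Appendix A. Proofs for Section 3

### A.1 Programs Inside a Single Block

Each token has real registers $v_1,\dots,v_m$. Its *working registers* are $a=v_1$ and, if $m\ge2$, $b=v_2$. All tokens run the same program, but they may be on different lines.

A line is *quiet*, *listening* or *output*. Some listening lines are also *beeping*. Each line applies an affine map to the working registers. It has either one successor, or two successors of the same kind, chosen by comparing one working register with a threshold. Idle lines can be inserted to meet the same-kind condition. One quiet line without a test may instead perform
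$$\textbf{rotate}:\quad(v_2,\dots,v_m)\leftarrow(v_3,\dots,v_m,v_2).$$

A step has two parts. First, each listening token adds to $a$ the number of beeping tokens, itself included. Then each token evaluates its test, applies its map, and moves to the successor.

A run is *legal* if no test meets equality and no token listens while another is on an output line.

Consider a program with lines $0,\dots,S-1$, numbered so that the rotation line, if present, is last. Suppose that all tokens start on one line, with registers affine in the input token. Fix $r$. Choose $R\ge2$ so that $R-1$ bounds all thresholds and all register values during the first $r$ steps.

For small $\rho>0$, represent a token on line $j$ by $\xi\in\mathbb R^m$, where $\xi_2=3Rj+b$, $\xi_i=v_i$ for $i\ge3$, and
$$
\xi_1=\begin{cases}
3R\rho j+\rho a&\text{on a quiet line},\\
3R\rho j+\rho^2a+\mathbf 1[j\text{ beeps}]&\text{on a listening line},\\
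3R(j+1)+a&\text{on an output line}.
\end{cases}\tag{1}
$$
The *box* of line $j$ is the image of $[-R,R]^m$ under this map. Let $\mathcal L_1$ produce the representation of the initial state.

**Lemma A.1.** *There are blocks $\mathrm{TF}_\rho$, with one head of size one and width at most $m+8S+4$, such that:*

1. *If the first $r$ steps on $X$ are legal, then for small $\rho$ every token lies in the correct box after each of the first $r$ loops. Its registers converge to the correct values as $\rho\to0$.*
2. *The states after $r$ loops are bounded uniformly in $X\in\Omega$ and small $\rho$.*
3. *On the box of a line without a test, $\mathrm{id}+\mathrm{FF}$ executes that line exactly.*

*Statement 1 remains true if attention at each loop $t\le r$ is multiplied by a gain that tends to $1$ as $\rho\to0$.*

*Proof.* **Working registers.** For now, treat rotation as an idle line. For small $\rho$, the boxes have disjoint projections on the first coordinate, and likewise on the second. On each projection, the corresponding register is an affine function of the coordinate.

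Both successors of a test use the same scale in (1), so the test affects only the offsets. On every box, the desired new coordinates therefore have the form
$$\xi_i'=\phi_{i1}(\xi_1)+\phi_{i2}(\xi_2),\qquad i=1,2,$$
where each summand is affine apart from at most one jump, located at the threshold. If $m=1$, only $\phi_{11}$ is present.

Replace each jump by a linear ramp of length $\rho$ in register units. Interpolate linearly between the projections, and extend by constants. The resulting functions are continuous and bounded uniformly in $\rho$. They have at most $4S$ breakpoints per variable, so $8S$ neurons implement them. Four more neurons cancel the skip connection, using $\xi_i=\sigma(\xi_i)-\sigma(-\xi_i)$.

**Rotation.** Put $u_2=\xi_2-3R(S-1)$, $u_i=\xi_i$ for $3\le i\le m$, and $u_{m+1}=u_2$. Let
$$\Delta_i=u_{i+1}-u_i,\qquad\Gamma=6S(u_2+3R/2).$$
For $2\le i\le m$, add $\sigma(\Gamma+\Delta_i)-\sigma(\Gamma)$ to coordinate $i$. This uses $m$ neurons.

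On all boxes, $|\Delta_i|\le3RS$. We have $\Gamma\ge3RS$ on the rotation box and $\Gamma\le-3RS$ on the others. The added term is thus $\Delta_i$ on the rotation box and zero on the others, which proves statement 3. At every point of $\mathbb R^m$, its absolute value is at most $|\Delta_i|$.

**Attention.** Set $W_Q=W_K=0$, $W_V=e_1^\top$ and $W_O=N\rho^2e_1$. Attention adds $\rho^2$ times the sum of all first coordinates to each first coordinate. By (1), it changes $a$ by $O(\rho)$ on quiet and output lines. When no token is on an output line, it changes a listener's $a$ by the number of beeps plus $O(\rho)$.

A legal run has finitely many tests, each with a positive margin. Induction on the loop gives statement 1, also with gains tending to one. Finally, $|\mathrm{TF}_\rho(\Xi)|\le C'(1+|\Xi|)$ for every state $\Xi$, with $C'$ independent of $\rho$. This gives statement 2. ∎

On any fixed line, $v_2,\dots,v_m$ are read from $\xi$ by a translation independent of $\rho$. On an output line, so is $a$. For such read-outs, dominated convergence turns statement 1 into convergence in $L^p$, provided almost every run is legal and ends on that line.

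### A.2 Two Coding Tools

We use the following consequence of Bose & Chowla (1962) and Bertrand's postulate. The case $e=1$ is trivial.

**Fact A.2.** *For all $n,e\ge1$, there are integers $0<\beta(0)<\dots<\beta(n-1)\le(2n)^e$ such that a sum of $e$ of them, with repetition allowed, determines the multiset of summands.*

From now on, integer registers are compared using half-integer thresholds, so these tests never meet equality. Lines are quiet unless stated otherwise. The next lemma uses a digit stack in the style of Siegelmann & Sontag (1995).

**Lemma A.3 (Lookup).** *Let $Y(0),\dots,Y(M-1)$ and $y_{\max}$ be nonnegative integers, and put $Y(-1)=0$. A program with an absolutely bounded number of lines maps $(a,b)=(k,y)$ to $(k,y+Y(k))$ for all integers $0\le k<M$ and $0\le y\le y_{\max}$. It takes $O\big(M+\sum_k|Y(k)-Y(k-1)|\big)$ steps.*

*Proof.* Form a word as follows. For each $i=0,\dots,M-1$, write $Y(i)-Y(i-1)$ in unary with the letter $+$ or $-$, and then write $\#$. Encode the three letters as the base-6 digits $1,3,5$ of a number $c\in(0,1)$. Tests at $5/12$ and $3/4$ identify the leading digit $e$ without ties, and $a\leftarrow6a-e$ removes it.

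Choose an integer $P>M+y_{\max}+\max Y$, and set $(a,b)\leftarrow(c,\ P^2k+Pk+y)$. Read the letters in order. On $\pm$, add $\pm1$ to $b$. On $\#$, stop if $b<P^2$, and otherwise subtract $P^2$.

At the $\#$ that ends entry $i$, we have
$$b=P^2(k-i)+Pk+y+Y(i),\qquad0\le Pk+y+Y(i)<P^2.$$
The scan therefore stops at $i=k$. Set $a\leftarrow0$, and repeat $(a,b)\leftarrow(a+1,b-P)$ while $b\ge P$. ∎

Put $\omega=\omega_f(1/K)$. If $\omega=0$, then $f$ is constant with equal columns, and the identity block with a constant $\mathcal L_2$ represents it. We assume $\omega>0$.

Let $\mu_i=\min_Xf(X)_{i,1}$. Each entry of $f$ has oscillation at most $\omega_f(1)\le K\omega$. We consider inputs for which no entry of $KX$ is an integer, which excludes only a null set. Constants in running times may depend on $N$ and $d$.

### A.3 The Program for Two or More Registers

Let $m\in\{d,d+1\}$ with $m\ge2$, and put $Z=K^d$. A token $x$ with coordinates $x^1,\dots,x^d$ has ID
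$$z=\sum_{i=1}^d\lfloor Kx^i\rfloor K^{d-i}\in\{0,\dots,Z-1\}.$$

**Step 1. Token-wise Quantization.** Initialize the registers to
$$(K+Kx^1,Kx^2,\dots,Kx^d)\ \text{ if }m=d,\qquad(3/2,Kx^1,\dots,Kx^d)\ \text{ if }m=d+1,$$
and run:

```
while a < Z:
    while a > 1: (a,b) ← (a−1, b+K)
    (a,b) ← (b,0); rotate
while a > 1: (a,b) ← (a−1, b+1)
(a,b) ← (b−Z, 0)
```

After $i$ input coordinates have been absorbed, $a$ is a non-integer in $(K^i,2K^i)$ with integer part $K^i+\sum_{l\le i}\lfloor Kx^l\rfloor K^{i-l}$. The outer loop thus stops at $i=d$, after $m-1$ passes. The final registers are $(z,0,\dots,0)$, and the time is $O(Z)$.

**Step 2. Contextual Mapping.** Put $\bar\beta=(2Z)^{N-1}$ and $M=NZ\bar\beta$. If $N=1$, let $k=z$ and skip this step. Otherwise take $\beta$ from Fact A.2 with $n=Z$ and $e=N-1$. Since $\beta$ is increasing, Lemma A.3 produces $(a,b)=(z,\beta(z))$ in $O(Z^{N-1})$ steps. Set
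$$(a,b)\leftarrow\Big(\frac aZ-b,\ \ W+\frac{b+1/2}{\bar\beta+1}\Big).$$
Then run the following, where waiting is a countdown in $b$:

```
on listening lines:
    while b > 1: b ← b−1
    b ← (β̄+1)·b
    while b > 1: beep for one step; b ← b−1
    wait at least W′ steps
on quiet lines:
    wait at least W″ steps
    a ← Z·a
```

Choose the integers $W,W',W''$ in this order, so that over all inputs and tokens:

- $W$ exceeds the latest time at which listening begins;
- $W'$ exceeds the latest time of a beep;
- $W''$ exceeds the latest time at which a token listens.

All three can be taken to be $O(Z^{N-1})$. Token $j$ beeps exactly $\beta(z_j)$ times, and every token hears every beep. No token leaves this step while another listens. Token $n$ ends with $a$ equal to
$$k=z_n+Z\sum_{j\ne n}\beta(z_j)<M.\tag{2}$$
This contextual ID determines $z_n$ and the multiset of the other IDs, including multiplicities.

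**Step 3. Function Value Mapping.** For $k$ of the form (2), let $X^{(k)}$ be the lower grid corner whose first token has ID $z_n$ and whose other tokens have the remaining IDs in nondecreasing order. Define
$$y_i(k)=\Big\lfloor\frac{f(X^{(k)})_{i,1}-\mu_i}{\omega}\Big\rfloor\in\{0,\dots,K\}.\tag{3}$$
Put $y_i(k)=0$ for all other $k<M$. If token $n$ of $X$ has contextual ID $k$, equivariance gives
$$|f(X)_{i,n}-\mu_i-\omega y_i(k)|\le2\omega.\tag{4}$$

Suppose $K\nmid k$. Either neither $k$ nor $k-1$ has the form (2), or both do and their corners differ by $1/K$ in one entry. Hence $|y_i(k)-y_i(k-1)|\le1$. At multiples of $K$, the increment is at most $K$. The table $Y(k+(i-1)M)=y_i(k)$ therefore has total variation at most $2dM$.

Let $B=K+1$. Starting from $(a,b)=(k,1)$, run:

```
while a < dM: b ← B·b; lookup Y; a ← a+M
(a,b) ← (b,0)
while a ≥ B^(d−m+2):
    (a,b) ← (0,a)
    while b ≥ B: (a,b) ← (a+1, b−B)
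    rotate
```

The first loop produces $b=B^d+\sum_iy_i(k)B^{d-i}$. The second removes and stores one base-$B$ digit in each of its $m-1$ passes. The final registers are
$$(B+y_1,y_d,\dots,y_2)\ \text{ if }m=d,\qquad(1,y_d,\dots,y_1)\ \text{ if }m=d+1.\tag{5}$$

Steps 1 and 3 can share one rotation line. In both, $a>0$ at the call. Step 3 negates $a$ before and after the call, and a test of its sign selects the return line.

Finally, the token enters a *halting line*, which is its own successor.

- If $m=d$, this is an output line with the identity map.
- If $m=d+1$, it is the quiet line numbered $0$, with the map $a\leftarrow0$.

The run is legal, and the number of lines is an absolute constant. Since $M=N2^{N-1}K^{Nd}$, all tokens halt within $O(K^{Nd})$ steps.

**Proof of Theorem 3.2 for $d\ge2$.** Take $m=d$. By (5), an affine read-out on the halting line returns $(\mu_i+\omega y_i)_{i\le d}$. Lemma A.1 and (4) give $\limsup_{\rho\to0}\|g_r-f\|_{L^p}\le2\omega$. Choose $\rho$ small. ∎

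### A.4 Proof of Theorem 3.2 for $d=1$

There is now one register, and we need two routines with exact running times.

A *pause* of length $W\ge3$ preserves any $a$ with $|a|\le A$, for a prescribed $A$. It has three lines:

1. Set $a\leftarrow a/(4A)+W-3$.
2. Test $a>1/2$, set $a\leftarrow a-1$, and repeat this line if the test was true.
3. Set $a\leftarrow4A(a+1)$.

The middle line runs $W-2$ times, so the pause takes exactly $W$ steps.

For $T\ge4$, the routine $\mathrm{Count}_T$ tests $a>1$ and decrements $a$. If the test was true, it pauses for $T-1$ steps and repeats. On a positive non-integer $a$ in a prescribed bounded range, it takes exactly $T\lfloor a\rfloor+1$ steps.

Put $\bar\beta=2(4K)^{N-1}$ and $M=NK\bar\beta$. Let $Q=2^\ell$ be the least power of two with $Q\ge4M$, and let $T=2\ell=O(\log K)$.

**Step 1. Token-wise Quantization.** Start with $a=Kx_n$ and run $\mathrm{Count}_T$. Token $n$ finishes at time $Tz_n+1$, where $z_n=\lfloor Kx_n\rfloor$.

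**Step 2. Contextual Mapping.** If $N=1$, put $k=z_1$ and skip this step. Otherwise the step has three parts.

*Measuring relative delays.* Put $W=KT$ and set $a\leftarrow4N$. Listen during local steps $i=0,\dots,2W$. Double $a$ at each of them, and beep at $i=W$.

At step $i$, after the beeps are added, $a$ lies in $[4N2^i,5N2^i]$. Hence the test $a>3N2^{i_0}$ first succeeds at $i=i_0$, without ties. Such tests with $i_0=W-1$ and $i_0=2W$ implement the schedule with a bounded number of lines.

Token $n$ hears token $j$ at local step $W+T(z_j-z_n)\in(0,2W)$. This beep contributes $2Q^{2u_j}$ to the final value, where
$$u_j=K+z_n-z_j\in\{1,\dots,2K-1\}.$$
An affine map removes the initial value and the token's own beep, leaving $v=\sum_{j\ne n}Q^{2u_j}$.

*Compressing the context.* Take $\beta$ from Fact A.2 with $n=2K$ and $e=N-1$. Double its values, and extend it by zero to all integers. Then
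$$v\sum_u\beta(u)Q^{-2u}=\sum_{|i|<2K}\Sigma_iQ^{2i},\qquad\Sigma_i=\sum_{j\ne n}\beta(u_j-i).$$
Every $\Sigma_i$ is even and less than $Q/2$, and $\Sigma_0$ determines the multiset of the $u_j$.

We must extract $\Sigma_0$ in a time that does not depend on the input. To mark its position, form
$$w=\sum_{|i|<2K}\Sigma_iQ^{2i}+(Q-1)Q+\tfrac13<Q^{4K}.$$
In base $Q$, the units digit of $w$ is $\Sigma_0$, the preceding digit is $Q-1$, and all earlier digits are even. Its fractional part $\zeta$ lies in $[1/3,\,1/3+1/Q]$ and is not dyadic.

Set $a\leftarrow wQ^{-4K}$, which is affine in $v$. Repeat $a\leftarrow2a\bmod1$ while $a<1-1/Q$. Each doubling takes two steps: a test against $1/2$, followed by one of two assignments. There are no ties, because $a$ is never dyadic.

This loop stops when the leading $\ell$ bits are all ones. A window of $\ell$ bits that starts before the marker digit contains the last bit of an even digit, which is zero. So the loop makes exactly $(4K-2)\ell$ passes and ends with
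$$a=\frac{Q-1}{Q}+\frac{\Sigma_0+\zeta}{Q^2}.$$

*Converting the context into a delay.* Transform $a$ affinely into $\Sigma_0+\zeta$, and run $\mathrm{Count}_{KT}$. Put $k=z_n+K\Sigma_0<M$.

For every $N$, token $n$ has now finished at time $t_0+Tk$, where $t_0=O(KT)$ does not depend on the input. The integer $k$ determines $z_n$ and the multiset of the other IDs.

**Step 3. Function Value Mapping.** Define $X^{(k)}$ and $y(k)=y_1(k)$ for these IDs as in (3), with $y(k)=0$ at unused IDs. Since $y(k)\le K<Q$, the values are digits of
$$c=\sum_{k=0}^{M-1}y(k)Q^{k-M-1}+\tfrac13Q^{-M-1}.$$
Pause for $r-t_0-TM-1$ steps and set $a\leftarrow c$. Then repeat $a\leftarrow2a\bmod1$ forever on output lines, using two steps per doubling.

For $C$ large, $r\ge CK^N\log K$ makes the pause at least $TM$ steps long. All listening then ends before any output line is reached. Since $c$ is not dyadic, the run is legal.

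A token with ID $k$ reaches the test line of the doubling loop at time $r-T(M-k)$. At time $r$, it is on that line again, after $\ell(M-k)$ doublings. Therefore
$$y(k)<Qa<y(k)+1.$$
The read-out $\mu_1+\omega Qa$ is within $\omega$ of $f(X^{(k)})_{1,1}$, and hence within $2\omega$ of $f(X)_{1,n}$. The number of lines is an absolute constant, so Lemma A.1 with small $\rho$ completes the proof. ∎

### A.5 Proof of Proposition 3.3

Let $U\subseteq\mathbb R^m$ be the span of the columns of $W_2$ and of all $W_O^i$. Then $\dim U\le\min\{m,q+hs\}$. After $t$ loops, the first token lies in $\mathcal L_1(x_1)+tb_2+U$.

Suppose $\min\{m,q+hs\}<d$. Some unit vector $w\in\mathbb R^d$ is then orthogonal to the image of $U$ under the linear part of $\mathcal L_2$. For this vector, $w^\top g_t(X)_{:,1}$ is affine in $x_1$.

Let $f$ square each entry. Either kind of universality gives a sequence of network outputs converging to $f$ in measure. Along a subsequence, the vectors $w$ converge to a unit vector $w^*$. Then $\sum_iw_i^*X_{i,1}^2$ is a limit in measure of affine functions. This is impossible, since the affine functions form a finite-dimensional, and hence closed, subspace. ∎

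## Appendix B. Stable Approximation Without Timestep Encoding

Suppose that a network with $m=d$ $\varepsilon$-holds the target of Theorem 4.1. Call an input *good* if it satisfies the limsup bound in Definition 3.1.

If $\mathcal L_2$ is singular, all outputs lie in a hyperplane. For either target, the measure of the inputs that $f$ maps within $\varepsilon$ of a hyperplane tends to zero with $\varepsilon$, uniformly over hyperplanes. So for small $\varepsilon$ the map $\mathcal L_2$ is invertible. With $D=Nd$, define
$$G=\mathcal L_2\circ\mathrm{TF}\circ\mathcal L_2^{-1},\qquad V=G-\mathrm{id},\qquad E=\bigcup_{i=1}^D\partial\{V_i=0\}.$$
Then $g_{t+1}=G\circ g_t$.

**Lemma B.1.** *If an orbit of $G$ eventually stays in a closed cube disjoint from $E$, then $G$ is the identity on that cube.*

*Proof.* The cube is connected, so each $V_i$ vanishes either everywhere or nowhere on it. In the second case, $V_i$ has constant sign and is bounded away from zero. Coordinate $i$ of the orbit would then be unbounded. ∎

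The next lemma is a standard grid count from tame geometry (see Yomdin & Comte, 2004).

**Lemma B.2.** *Every open cube $U\subset\mathbb R^D$ contains a closed cube disjoint from $E$ whose side $\lambda>0$ depends only on $U,N,d,h,s,q$.*

*Proof.* As the weights and the affine subspace $A$ vary, the sets $E\cap A$ form a family definable in the real exponential field. This structure is o-minimal (Wilkie, 1996). Hence each of these sets has at most $B_0$ connected components, where $B_0$ depends only on $N,d,h,s,q$ (van den Dries, 1998, Chapter 3).

The set $E$ is closed and nowhere dense. We can therefore place in $U$ a grid of $n^D$ closed cubes of side $\mathrm{side}(U)/(2n)$ with no vertex in $E$.

If a grid cube meets $E$, choose a face of least dimension that meets $E$. This dimension is positive. The relative boundary of the face misses $E$, so its relative interior contains an entire component of $E\cap A$, where $A$ is its affine hull.

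There are at most $2^D(n+1)^{D-1}$ such hulls, and each face belongs to at most $2^D$ cubes. Thus at most $4^DB_0(n+1)^{D-1}$ cubes meet $E$. For large $n$, this is less than $n^D$. ∎

### B.1 Proof of Theorem 4.1 for $N\ge2$

The target is an invertible linear map with determinant $2^d$. Fix an open cube $U\subset f(\Omega)$, and take the closed cube given by Lemma B.2.

Suppose $\varepsilon<\min\{\lambda/4,\ 2^{-d}(\lambda/2)^D\}$. Then some good input has its target in the concentric cube of side $\lambda/2$, and its orbit eventually stays in the larger cube. By Lemma B.1, TF is the identity on a nonempty open set $O$.

Write $\Psi=\mathrm{id}+\mathrm{Attn}$ and $\Phi=\mathrm{id}+\mathrm{FF}$. Since $\Phi\circ\Psi=\mathrm{id}$ on $O$, the map $\Psi$ is injective there. By invariance of domain, $\Psi(O)$ is open. It thus contains a product $O'$ of $N$ open balls, on each of which the token-wise map $\Phi$ is affine.

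These affine maps are invertible, because $\Phi$ is injective on $\Psi(O)$. So on the open set $\Phi(O')$, column $n$ of $\Psi(X)$ is an affine function of $x_n$ alone. Softmax attention is real analytic, so the same identity holds on all of $\mathbb R^{d\times N}$. Consequently, $g_t(X)_{:,1}$ depends only on $x_1$, for every $t$.

Consider the inputs with $X_{1,j}\le1/4$ for all $j\ge2$. They have measure $4^{1-N}$. Let $X'$ be obtained by adding $3/4$ to these $N-1$ entries. If $2\varepsilon<4^{1-N}$, some such $X$ and its translate $X'$ are both good. Their first output tokens agree at all times, whereas
$$|f(X)_{1,1}-f(X')_{1,1}|=\frac{3(N-1)}{4N}\ge\frac38>2\varepsilon.$$
This is a contradiction. ∎

### B.2 Proof of Theorem 4.1 for $N=d=1$

Attention is now linear, so $G$ is piecewise affine with at most $q$ breakpoints. The set $E$ has at most $2q+2$ points.

Consider the orbits of the breakpoints of $G$ and of $g_0(0)$ and $g_0(1)$. Whenever one of them is eventually constant, add its final value to $E$. The enlarged set $E'$ has at most $3q+4$ points. So $[0,1]$ contains a closed interval $I=[y,y+\lambda]$, with $\lambda=1/(3q+6)$, that misses $E'$.

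If $\varepsilon<\lambda/4$, some good input has its target in the middle half of $I$. Lemma B.1 then shows that $G$ is the identity on $I$.

Let $x$ be an endpoint of a maximal interval on which $g_t$ is affine. Either $x\in\{0,1\}$, or $g_{t'}(x)$ is a breakpoint of $G$ for some $t'<t$. If $g_t(x)\in I$, one of the orbits considered above would be eventually constant with value in $I$, which is excluded.

Every affine piece of $g_t$ therefore either misses $I$ or covers it. It follows that **the two halves of $I$ have preimages of equal measure under $g_t$**.

Under $f(x)=x^2$, the two measures differ by
$$2\sqrt{y+\lambda/2}-\sqrt y-\sqrt{y+\lambda}\ge\lambda^2/16.$$
For large $t$, we have $|g_t-f|\le2\varepsilon$ outside a set of measure $2\varepsilon$. The preimage measures of any interval under $g_t$ and under $f$ then differ by $O(\sqrt\varepsilon)$, with an absolute constant. For $\varepsilon$ small in terms of $q$, this is a contradiction. ∎

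### B.3 Proof of Theorem 4.2 and Corollary 4.3

Use the program of Section A.3. Take $r=O(K^{Nd})$ large enough that every token has executed the halting line at least once. By Lemma A.1, (4) and (5), for small $\rho$ the following holds outside a set of measure $\eta$: all tokens follow the correct lines, and the output at loop $r$ has error at most $3\omega$.

If $m=d+1$, the read-out uses only coordinates $2,\dots,m$. The halting line has set every first coordinate exactly to zero, so attention vanishes. By statement 3 of Lemma A.1, the feed-forward step also fixes the state.

If $m=d\ge2$ and $N=1$, the program has no listening lines, so we may set $W_O=0$. The block is then the identity on the halting box.

This proves Theorem 4.2. Corollary 4.3 follows by combining it with Proposition 3.3 and Theorem 4.1. ∎

## Appendix C. Proof of Theorem 4.4

Take the program of Section A.3 with $m=d$, and let $r$ bound its halting time. Use the blocks $\mathrm{TF}_\rho$ of Lemma A.1, put $\kappa=N\rho^2$, and set $\gamma_2\equiv1$.

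**The attention gain.** Choose $\varphi$ not congruent to any of $1,\dots,r$ modulo $2\pi$, and choose $c$ with $\max_{1\le t\le r}\cos(t-\varphi)<c<1$. Define
$$w_\nu(\theta)=\nu^{-1}\,\mathrm{SiLU}\big(\mathrm{SiLU}(\nu(\cos(\theta-\varphi)-c))\big).$$
Since $|\mathrm{SiLU}-\sigma|\le1$, these functions converge uniformly to $\sigma(\cos(\theta-\varphi)-c)$ as $\nu\to\infty$. Hence $w_\nu(t)\to0$ for $1\le t\le r$, while the mean $\bar w_\nu$ over a period has a positive limit.

Let every entry of $\gamma_1(t)$ equal $1-Aw_\nu(t)$. The generator computes this with one neuron in each layer. Put
$$\psi(\theta)=\log\big(1+\kappa(1-Aw_\nu(\theta))\big).$$
Fix a large $\nu$. As $\kappa\to0$, the mean of $\psi/\kappa$ tends to $1-A\bar w_\nu$. For small $\kappa$, the intermediate value theorem therefore gives $A\in[0,2/\bar w_\nu]$ for which $\psi$ has mean exactly zero.

**Bounded accumulated drift.** The first 43 derivatives of $\psi$ are $O_\nu(\kappa)$, so its Fourier coefficients satisfy $|\hat\psi(k)|\le C_\nu\kappa|k|^{-43}$.

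Mahler (1953) proved that $|\pi-u/v|>v^{-42}$ for all integers $u$ and $v\ge2$. It follows that $|e^{ik}-1|\ge c_1|k|^{-41}$ for all nonzero integers $k$, with $c_1>0$ absolute. Summing geometric series gives
$$\sup_{t>r}\Big|\sum_{j=r+1}^t\psi(j)\Big|\le\sum_{k\ne0}\frac{2|\hat\psi(k)|}{|e^{ik}-1|}\le C'_\nu\kappa.\tag{6}$$

**Passing to the limit.** Let $\nu\to\infty$, and let $\rho=\rho(\nu)\to0$ so quickly that $A$ exists and $C'_\nu\kappa\to0$. Since $A$ stays bounded, the first $r$ attention gains tend to one. By Lemma A.1, for almost every input the state at loop $r$ converges to the correct halting state, which lies in the interior of the halting box.

While all tokens stay in that box, the feed-forward step is the identity. Attention at loop $t$ preserves their deviations from the mean, and multiplies the mean of the first coordinate by $e^{\psi(t)}$. By (6), the displacement since loop $r$ tends to zero uniformly in $t$. By induction, for large $\nu$ the tokens never leave the box.

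Together with (4), this gives
$$\limsup_{\nu\to\infty}\ \sup_{t\ge r}|g_t(X)-f(X)|\le2\,\omega_f(1/K)\qquad\text{for almost every }X.$$
Given $\varepsilon>0$, choose $K$ with $3\omega_f(1/K)\le\varepsilon$, and then choose $\nu$ large. The resulting network $\varepsilon$-holds $f$. ∎
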